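\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}

\title{\bfseries An elementary proof of the error bounds for robust distributed principal component analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Bao and Zhang [arXiv:2010.06851] bounded the $\psi_1$-norm of the error of distributed principal component analysis (PCA) based on truncated covariance matrices. They assumed a fourth moment under symmetric innovation and a sixth moment otherwise. Their argument rests on a matrix concentration inequality and a second-order expansion of spectral projectors. We give a short, self-contained proof of both bounds that needs neither. The random error is controlled by one elementary inequality for the hyperbolic cosine, used across the servers and again within each server. The bias is read off from the fact that a matrix commutes with its spectral projectors. The proof replaces the effective dimension in the rate by its square root and weakens the sample size conditions. It also shows that a fourth moment suffices without symmetry if the truncation level is raised.
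\end{abstract}

\section{Introduction}\label{sec:intro}

Principal component analysis (PCA) estimates the leading eigenspace of a covariance matrix. For heavy-tailed data the sample covariance matrix has no exponential deviation bounds, and a common remedy is to shrink the large observations. Minsker (2018)\cite{Minsker} and Ke et al.\ (2019)\cite{Ke} proved that estimators of this kind concentrate exponentially in the spectral norm under a fourth moment assumption.

For data stored on several servers, Fan et al.\ (2019)\cite{Fan} proposed averaging the local spectral projectors, and analyzed this method for sub-Gaussian samples. Li, Bao and Zhang (2020)\cite{LBZ} combined it with truncation. Their main results, Theorems 2 and 3 of \cite{LBZ}, give an error of order $N^{-1/2}$ in the $\psi_1$-norm, where $N$ is the total sample size. The first assumes symmetric innovation and a fourth moment, and the second assumes a sixth moment and no symmetry. He, Liu and Wang (2022)\cite{He} and Cen, Yan and Cho (2026)\cite{Cen} later dispensed with moments, but for other local estimators and under elliptical models.

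The only proof of these two theorems that we know is the original one. It starts from a spectral norm tail bound, obtained by Minsker's matrix Laplace transform method, which depends on Lieb's concavity theorem. The Davis--Kahan theorem transfers this bound to the local projectors. Three further tools are then taken from \cite{Fan}: concentration for sums of sub-exponential vectors, an unbiasedness theorem, and a second-order expansion of spectral projectors. The expansion holds only for small perturbations, so large ones need a separate estimate.

In this paper we prove both theorems from first principles, using two observations.
\begin{enumerate}
\item The Frobenius norm is enough, since it costs only the square root of a factor already present in the bounds of \cite{LBZ}. In a Euclidean norm, $\E\cosh\|\cdot\|$ of a centered independent sum is at most a product of terms of the same form. This inequality can be fed into itself, so one chain of inequalities leads from the central server down to the individual samples.
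\item Only the commutator of the true projector with the mean local projector contributes to the bias. Under symmetry, one reflection shows that it vanishes. In general, an exact identity shows that it is bounded by the truncation bias plus a quadratic term, whatever the size of the perturbation.
\end{enumerate}

The ingredients are classical. Lemma \ref{lem:gap}(a) is a form of the Davis--Kahan theorem due to Yu, Wang and Samworth (2015)\cite{YWS}, and we prove it by the curvature argument of Vu and Lei (2013)\cite{VuLei}. Lemma \ref{lem:gap}(b) is the easiest case of the Sylvester equation estimate of Davis and Kahan (1970)\cite{DK}. The use of $\cosh\|\cdot\|$ comes from Pinelis and Sakhanenko (1985)\cite{PS} and Pinelis (1994)\cite{Pinelis}, and Lemma \ref{lem:cosh} is a symmetrized variant of their inequality. Zwald and Blanchard (2005)\cite{ZB} analyzed PCA through concentration in the Hilbert--Schmidt norm, and Catoni and Giulini (2018)\cite{CG} studied norm truncation for vector means. Centering at the mean local projector and exploiting sign changes are ideas of \cite{Fan}. Our contribution is the way these are combined. No result from these papers is assumed below.

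Section \ref{sec:notation} fixes the notation and Section \ref{sec:alg} recalls the algorithm. The results are stated in Section \ref{sec:main} and discussed in Section \ref{sec:disc}. Appendix \ref{sec:app} contains the complete proofs.

\section{Notation and definitions}\label{sec:notation}

We write $\|\cdot\|_2$ for the Euclidean norm of a vector and for the spectral norm of a matrix. The inner product $\langle A,B\rangle=\tr(A^TB)$ makes $\mathbb{R}^{d\times d}$ a Euclidean space with norm $\|\cdot\|_F$. The commutator is $[A,B]=AB-BA$, and $A\preceq B$ means that $B-A$ is positive semidefinite. The eigenvalues of a symmetric matrix are ordered as $\lambda_1\ge\dots\ge\lambda_d$. For a real random variable $W$, let $\|W\|_{\psi_1}=\sup_{k\ge1}(\E|W|^k)^{1/k}/k$. An integer $1\le K<d$ is fixed throughout.

\begin{definition}
A top $K$ projector of a symmetric matrix is a matrix $\sum_{j\le K}v_jv_j^T$, where $v_1,\dots,v_K$ are orthonormal eigenvectors for $\lambda_1,\dots,\lambda_K$. It is unique when $\lambda_K>\lambda_{K+1}$.
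\end{definition}

\begin{definition}\label{def:sym}
A random vector $X$ has symmetric innovation if its covariance matrix has an orthonormal eigenbasis $v_1,\dots,v_d$, ordered by decreasing eigenvalue, such that $(I-2v_jv_j^T)X$ has the same law as $X$ for every $j$.
\end{definition}

This is the definition of \cite{Fan,LBZ}, written in terms of $X$ instead of its standardized coordinates.

\section{Robust distributed PCA algorithm}\label{sec:alg}

There are $m$ servers and $N=mn$ independent samples in $\mathbb{R}^d$. Server $\ell$ holds $n$ copies $X_1^{(\ell)},\dots,X_n^{(\ell)}$ of a centered vector $X^{(\ell)}$ with finite fourth moment and covariance matrix $\Sigma_\ell$. The laws may differ between servers. We assume that $\Delta_\ell:=\lambda_K(\Sigma_\ell)-\lambda_{K+1}(\Sigma_\ell)>0$ and that all the $\Sigma_\ell$ have the same top $K$ projector $P$. Algorithm \ref{alg} is the procedure analyzed in \cite{LBZ}, and its error is
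\[
\rho:=\|\widetilde P-P\|_F .
\]

\begin{algorithm}[ht]
\caption{Distributed PCA with truncation}\label{alg}
\KwIn{The samples and truncation levels $\tau_1,\dots,\tau_m>0$.}
\For{$\ell=1,\dots,m$}{
Form $\widehat\Sigma_\ell=\frac1n\sum_{i=1}^nY_i^{(\ell)}$, where
$Y_i^{(\ell)}=\min\bigl\{1,\tau_\ell/\|X_i^{(\ell)}\|_2^2\bigr\}\,X_i^{(\ell)}X_i^{(\ell)T}$\;
Send a top $K$ projector $\widehat P_\ell$ of $\widehat\Sigma_\ell$, in the form of $K$ eigenvectors\;
}
\KwOut{A top $K$ projector $\widetilde P$ of $\widetilde\Sigma=\frac1m\sum_{\ell=1}^m\widehat P_\ell$.}
\end{algorithm}

If $\lambda_K(\widehat\Sigma_\ell)=\lambda_{K+1}(\widehat\Sigma_\ell)$, the server picks the required subspace of the tied eigenspace uniformly at random, independently of the other servers. Ties are not discussed in \cite{LBZ}, and Remark \ref{rem:ties} explains why a convention is needed.

As in \cite{LBZ}, the parameters of server $\ell$ come from the matrix $G_\ell:=\E\bigl[\|X^{(\ell)}\|_2^2X^{(\ell)}X^{(\ell)T}\bigr]$:
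\[
\sigma_\ell^2:=\|G_\ell\|_2,\qquad
s_\ell^2:=\tr G_\ell=\E\|X^{(\ell)}\|_2^4,\qquad
\bar d_\ell:=s_\ell^2/\sigma_\ell^2\ge1 .
\]
The rate in \cite{LBZ} is $L\sqrt{K/N}$ and ours is $\kappa/\sqrt N$, where
\begin{equation}\label{eq:kappa}
\kappa^2:=\frac1m\sum_{\ell=1}^m\frac{s_\ell^2}{\Delta_\ell^2}
=\frac1m\sum_{\ell=1}^m\bar d_\ell\frac{\sigma_\ell^2}{\Delta_\ell^2}
\ \le\ \frac1m\sum_{\ell=1}^m\Bigl(\bar d_\ell\frac{\sigma_\ell}{\Delta_\ell}\Bigr)^2=:L^2 .
\end{equation}
We assume throughout that, for some $a\ge1$ and all $\ell$,
\begin{equation}\label{eq:tau}
\sigma_\ell\sqrt n/a\ \le\ \tau_\ell\ \le\ T_\ell:=a\kappa\Delta_\ell\sqrt N .
\end{equation}
The choice in \cite{LBZ} is $\tau_\ell=O(\sigma_\ell\sqrt n)$, where $O(\cdot)$ is defined to be a two-sided bound. It satisfies \eqref{eq:tau} with a constant $a$, because $\kappa\Delta_\ell\sqrt m\ge s_\ell\ge\sigma_\ell$.

\section{Main results}\label{sec:main}

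\subsection{Two elementary inequalities}

The first lemma is all the perturbation theory we need, and the second is all the concentration.

\begin{lemma}\label{lem:gap}
Let $A$ be symmetric, with $\Delta:=\lambda_K(A)-\lambda_{K+1}(A)>0$ and top $K$ projector $P$.
\begin{enumerate}
\item[(a)] If $Q$ is a top $K$ projector of a symmetric matrix $A'$, then $\|Q-P\|_F\le2\|A'-A\|_F/\Delta$.
\item[(b)] For every matrix $M$, we have $\|[P,M]\|_F\le\|M\|_F$ and $\|[P,M]\|_F\le\|[A,M]\|_F/\Delta$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:cosh}
Let $\xi_1,\dots,\xi_k$ be independent bounded random vectors in a Euclidean space, and let $x$ be a fixed vector. Then
\[
\E\cosh\Bigl\|x+\sum_{i=1}^k(\xi_i-\E\xi_i)\Bigr\|\le\cosh\|x\|\,\prod_{i=1}^k\E\cosh\|2\xi_i\| .
\]
\end{lemma}

\subsection{Robust covariance estimation}

Let $\Omega_\ell:=\widehat\Sigma_\ell-\Sigma_\ell$ be the local error and $B_\ell:=-\E\Omega_\ell$ the truncation bias. In place of a matrix tail bound, we record two moments.

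\begin{lemma}\label{lem:local}
For $j=1$, and also for $j=2$ if $X^{(\ell)}$ has a finite sixth moment,
\begin{equation}\label{eq:B}
0\preceq B_\ell\preceq\tau_\ell^{-j}\,\E\bigl[\|X^{(\ell)}\|_2^{2j}X^{(\ell)}X^{(\ell)T}\bigr].
\end{equation}
Moreover, $\|B_\ell\|_F^2\le a^2s_\ell^2/n$ and $\E\|\Omega_\ell\|_F^2\le2a^2s_\ell^2/n$.
\end{lemma}

\subsection{Distributed estimation with finite moment}

Put $\Sigma^*:=\E\widetilde\Sigma$. Both theorems follow from the next bound, in which the bias appears as a commutator.

\begin{lemma}\label{lem:master}
If $n\ge128a^2\kappa^2$, then
\[
\|\rho\|_{\psi_1}\le\frac{96a\kappa}{\sqrt N}+4\|[P,\Sigma^*]\|_F .
\]
\end{lemma}

Under symmetric innovation the commutator is zero.

\begin{theorem}\label{thm:sym}
Suppose that every $X^{(\ell)}$ has symmetric innovation. If $n\ge128a^2\kappa^2$, then
\[
\|\rho\|_{\psi_1}\le\frac{96a\kappa}{\sqrt N}
\le96a\sqrt{\frac1m\sum_{\ell=1}^m\Bigl(\bar d_\ell\frac{\sigma_\ell}{\Delta_\ell}\Bigr)^2}\sqrt{\frac KN}.
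\]
\end{theorem}

\begin{remark}
Theorem 2 of \cite{LBZ} is the outer inequality, with an unspecified constant, under the condition $n\ge C_1K\max_\ell(\bar d_\ell\sigma_\ell/\Delta_\ell)^2$. By \eqref{eq:kappa}, it follows from Theorem \ref{thm:sym} with $C_1=128a^2$.
\end{remark}

\begin{remark}\label{rem:ties}
The rule for ties is used only in Theorem \ref{thm:sym}. With an arbitrary rule, both that theorem and Theorem 2 of \cite{LBZ} would fail. Take $d=2$, $K=1$ and a large even $n$. Let every sample equal $\pm e_1$ with probability $1/3$ each and $\pm e_2$ with probability $1/6$ each. If ties are always resolved in favor of $(e_1+e_2)/\sqrt2$, then $\Sigma^*$ is not diagonal, so $\rho$ does not tend to zero as $m\to\infty$.
\end{remark}

We now drop the symmetry assumption.

\begin{theorem}\label{thm:asym}
Suppose that $n\ge128a^2\kappa^2m$.
\begin{enumerate}
\item[(a)] Assume that $\E(v^TX^{(\ell)})^6\le R'_\ell$ for all $\ell$ and all unit vectors $v$. Then
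\[
\|\rho\|_{\psi_1}\le\frac{100a\kappa}{\sqrt N}+\frac{8a^2\sqrt K\,H}{n},
\qquad\text{where}\quad H:=\frac1m\sum_{\ell=1}^m\frac{R'_\ell d^2}{\sigma_\ell^2\Delta_\ell}.
\]
In particular, $\|\rho\|_{\psi_1}\le101aL\sqrt{K/N}$ whenever $n\ge128a^2\max(L^2,H^2/L^2)\,m$.
\item[(b)] Assume only fourth moments, and let $\tau_\ell\ge\kappa\Delta_\ell\sqrt N/a$ for all $\ell$, in addition to \eqref{eq:tau}. Then $\|\rho\|_{\psi_1}\le104a\kappa/\sqrt N$.
\end{enumerate}
\end{theorem}

\begin{remark}
The last assertion of part (a) is Theorem 3 of \cite{LBZ}. Its condition on $n$ is the first condition of that theorem with $C_1=128a^2$, and it implies $n\ge128a^2\kappa^2m$ by \eqref{eq:kappa}. The second condition imposed there, $n\ge C_2K\max_\ell(\bar d_\ell\sigma_\ell/\Delta_\ell)^2$, is not needed.
\end{remark}

\section{Discussion}\label{sec:disc}

We have recovered both distributed error bounds of Li, Bao and Zhang (2020)\cite{LBZ}, for the same estimator and the same heterogeneous model, with explicit constants. Those authors asked whether a fourth moment is enough in the asymmetric case. Theorem \ref{thm:asym}(b) shows that it is, provided the truncation level is matched to the total sample size. For identically distributed data, this level is $(N\,\E\|X\|_2^4)^{1/2}$ up to a constant. We do not claim the same conclusion at the original level $\sigma\sqrt n$. Nor do we claim that $\kappa/\sqrt N$ is the best rate for every distribution. For sub-Gaussian data whose effective rank is much larger than $K$, the bound of Fan et al.\ (2019)\cite{Fan} is smaller than ours, and hence also smaller than that of \cite{LBZ}.

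\appendix
\section{Appendix}\label{sec:app}

\subsection{Proof of Lemma \ref{lem:gap}}
\begin{proof}
Work in an orthonormal basis in which $A=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ and $P=\operatorname{diag}(I_K,0)$.

(a) The diagonal entries of $Q$ lie in $[0,1]$ and sum to $K$. Hence $\sum_{j\le K}(1-Q_{jj})$ and $\sum_{j>K}Q_{jj}$ both equal $K-\langle P,Q\rangle=\frac12\|P-Q\|_F^2$, and
\[
\langle A,P-Q\rangle=\sum_{j\le K}\lambda_j(1-Q_{jj})-\sum_{j>K}\lambda_jQ_{jj}\ge\frac\Delta2\|P-Q\|_F^2 .
\]
The same computation for $A'$, whose gap is nonnegative, gives $\langle A',Q-P\rangle\ge0$. Adding the two inequalities, we get $\frac\Delta2\|P-Q\|_F^2\le\langle A-A',P-Q\rangle\le\|A-A'\|_F\|P-Q\|_F$.

(b) The $(i,j)$ entry of $[P,M]$ is $\pm M_{ij}$ if exactly one of $i,j$ is at most $K$, and is zero otherwise. In the former case, the entry $(\lambda_i-\lambda_j)M_{ij}$ of $[A,M]$ has absolute value at least $\Delta|M_{ij}|$.
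\end{proof}

\subsection{Proof of Lemma \ref{lem:cosh}}
\begin{proof}
The function $g(u)=\cosh\sqrt u=\sum_{j\ge0}u^j/(2j)!$ is convex on $[0,\infty)$, so $g(c+h)+g(c-h)$ is nondecreasing in $h\in[0,c]$. Taking $c=\|x\|^2+\|y\|^2$ and increasing $h$ from $2|\langle x,y\rangle|$ to $2\|x\|\|y\|$, we obtain
\[
\cosh\|x+y\|+\cosh\|x-y\|\le\cosh(\|x\|+\|y\|)+\cosh(\|x\|-\|y\|)=2\cosh\|x\|\cosh\|y\| .
\]
Let $\xi'$ be an independent copy of $\xi=\xi_1$. Then
\[
\E\cosh\|x+\xi-\E\xi\|\le\E\cosh\|x+\xi-\xi'\|\le\cosh\|x\|\,\E\cosh\|\xi-\xi'\|\le\cosh\|x\|\,\E\cosh\|2\xi\| .
\]
The first and last steps use the convexity of $\cosh\|\cdot\|$. The middle step applies the preceding display to $y=\xi-\xi'$, which has the same law as $-y$. This proves the case $k=1$. For general $k$, apply this case to $\xi_k$ conditionally on $\xi_1,\dots,\xi_{k-1}$, and use induction.
\end{proof}

\subsection{Proof of Lemma \ref{lem:local}}
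\begin{proof}
We omit the index $\ell$. We have $B=\E\bigl[(1-\tau/\|X\|_2^2)_+XX^T\bigr]$. The scalar weight lies in $[0,1]$ and vanishes unless $\|X\|_2^2>\tau$, so it is at most $(\|X\|_2^2/\tau)^j$. This proves \eqref{eq:B}. The case $j=1$ and \eqref{eq:tau} give
\[
\|B\|_F^2\le\|B\|_2\tr B\le\sigma^2s^2/\tau^2\le a^2s^2/n .
\]
Since $\|Y_i\|_F=\min\{\|X_i\|_2^2,\tau\}$, we also have
\begin{equation}\label{eq:Y}
\|Y_i\|_F\le\tau\le T,\qquad\E\|Y_i\|_F^2\le s^2 .
\end{equation}
By independence, $\E\|\Omega\|_F^2=\|B\|_F^2+\frac1n\E\|Y_1-\E Y_1\|_F^2\le(a^2+1)s^2/n\le2a^2s^2/n$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:master}}
\begin{proof}
By Lemma \ref{lem:gap}(a),
\begin{equation}\label{eq:local}
\|\widehat P_\ell-P\|_F\le2\|\Omega_\ell\|_F/\Delta_\ell .
\end{equation}
Jensen's inequality and Lemma \ref{lem:local} therefore give $\|\Sigma^*-P\|_F^2\le8a^2\kappa^2/n\le1/16$.

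Let $J:=2P-I$, an orthogonal matrix with $J^2=I$ and $JPJ=P$. The matrix $A:=\frac12(\Sigma^*+J\Sigma^*J)$ commutes with $P$ and satisfies $\|A-P\|_F\le\|\Sigma^*-P\|_F\le1/4$. Its eigenvalues are thus at least $3/4$ on the range of $P$ and at most $1/4$ on the kernel. So $P$ is the top $K$ projector of $A$, with a gap of at least $1/2$. Since $A-\Sigma^*=[P,\Sigma^*]J$, Lemma \ref{lem:gap}(a) yields
\begin{equation}\label{eq:split}
\rho\le4\|\widetilde\Sigma-A\|_F\le4\|\widetilde\Sigma-\Sigma^*\|_F+4\|[P,\Sigma^*]\|_F .
\end{equation}

Put $t:=\sqrt N/(8a\kappa)$ and $W:=t\|\widetilde\Sigma-\Sigma^*\|_F$. We apply Lemma \ref{lem:cosh} across the servers, with $x=0$ and $\xi_\ell=t(\widehat P_\ell-P)/m$. Here $\|2\xi_\ell\|_F\le n\|\Omega_\ell\|_F/(2T_\ell)$ by \eqref{eq:local}. We then apply it within server $\ell$, with $x=-nB_\ell/(2T_\ell)$ and $\xi_i=Y_i^{(\ell)}/(2T_\ell)$. This gives
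\[
\E\cosh W\le\prod_{\ell=1}^m\E\cosh\frac{n\|\Omega_\ell\|_F}{2T_\ell}
\le\prod_{\ell=1}^m\cosh\Bigl(\frac{n\|B_\ell\|_F}{2T_\ell}\Bigr)\Bigl(\E\cosh\frac{\|Y_1^{(\ell)}\|_F}{T_\ell}\Bigr)^{n}.
\]
For the first factor use $\cosh u\le e^{u^2/2}$ and Lemma \ref{lem:local}. For the second use \eqref{eq:Y} and $\cosh u\le1+u^2$ on $[0,1]$. Since $\sum_\ell ns_\ell^2/T_\ell^2=1/a^2$, we obtain
\[
\E\cosh W\le\exp\Bigl(\Bigl(\frac{a^2}8+1\Bigr)\sum_{\ell=1}^m\frac{ns_\ell^2}{T_\ell^2}\Bigr)\le e^{9/8}<4 .
\]
Finally, $W^k\le(k/e)^ke^W\le2(k/e)^k\cosh W$ for all $k\ge1$, so $\|W\|_{\psi_1}\le8/e<3$. The first term on the right of \eqref{eq:split} therefore has $\psi_1$-norm at most $12/t=96a\kappa/\sqrt N$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sym}}
\begin{proof}
The matrix $J=2P-I$ is the product of the reflections in Definition \ref{def:sym} with $j>K$, so $JX^{(\ell)}$ has the same law as $X^{(\ell)}$. Applying $J$ to the samples preserves their norms. It therefore turns $\widehat\Sigma_\ell$ into $J\widehat\Sigma_\ell J$, and the law of $\widehat P_\ell$ into that of $J\widehat P_\ell J$, since the rule for ties is orthogonally invariant. Hence $\Sigma^*=J\Sigma^*J$, which means that $[P,\Sigma^*]=0$. Lemma \ref{lem:master} and \eqref{eq:kappa} complete the proof.
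\end{proof}

\subsection{Proof of Theorem \ref{thm:asym}}
\begin{proof}
Since $\widehat P_\ell$ commutes with $\widehat\Sigma_\ell=\Sigma_\ell+\Omega_\ell$, we have the identity
\[
[\Sigma_\ell,\widehat P_\ell]=[\widehat P_\ell,\Omega_\ell]=[P,\Omega_\ell]+[\widehat P_\ell-P,\Omega_\ell].
\]
By \eqref{eq:local}, the last term has Frobenius norm at most $4\|\Omega_\ell\|_F^2/\Delta_\ell$. Taking expectations and using Lemmas \ref{lem:gap}(b) and \ref{lem:local}, we get
\[
\|[P,\E\widehat P_\ell]\|_F\le\frac{\|[\Sigma_\ell,\E\widehat P_\ell]\|_F}{\Delta_\ell}
\le\frac{\|[P,B_\ell]\|_F}{\Delta_\ell}+\frac{8a^2s_\ell^2}{n\Delta_\ell^2}.
\]
The average of the last term over $\ell$ is $8a^2\kappa^2/n$. This is at most $a\kappa/\sqrt N$, because $n^2\ge128a^2\kappa^2N$. Lemma \ref{lem:master} now gives
\begin{equation}\label{eq:final}
\|\rho\|_{\psi_1}\le\frac{100a\kappa}{\sqrt N}+\frac4m\sum_{\ell=1}^m\frac{\|[P,B_\ell]\|_F}{\Delta_\ell}.
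\end{equation}

(a) For $X=X^{(\ell)}$ and a unit vector $v$, H\"older's inequality gives
\[
\E\bigl[\|X\|_2^4(v^TX)^2\bigr]=\sum_{i,j=1}^d\E\bigl[(e_i^TX)^2(e_j^TX)^2(v^TX)^2\bigr]\le d^2R'_\ell .
\]
By \eqref{eq:B} with $j=2$ and \eqref{eq:tau},
\[
\|[P,B_\ell]\|_F\le2\|P\|_F\|B_\ell\|_2\le\frac{2\sqrt K\,d^2R'_\ell}{\tau_\ell^2}\le\frac{2a^2\sqrt K\,d^2R'_\ell}{\sigma_\ell^2n}.
\]
Substituting this in \eqref{eq:final} proves the first assertion. If also $n\ge128a^2mH^2/L^2$, then $8a^2H/n\le aL/\sqrt N$. The second assertion follows, since $\kappa\le L$.

(b) By Lemma \ref{lem:gap}(b) and \eqref{eq:B} with $j=1$,
\[
\|[P,B_\ell]\|_F\le\|B_\ell\|_F\le\tr B_\ell\le\frac{s_\ell^2}{\tau_\ell}\le\frac{as_\ell^2}{\kappa\Delta_\ell\sqrt N}.
\]
The last term of \eqref{eq:final} is therefore at most $4a\kappa/\sqrt N$.
\end{proof}

\end{document}
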